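# A SHORT PROOF OF ALMOST-EVERYWHERE CONVERGENCE FOR THE M-PAST MINOR SUBSPACE FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary convergence proof for the ordinary differential equation (ODE) that Douglas and Sun associate with their M-PAST minor subspace tracker. The covariance matrix is assumed positive definite, with its $m$ smallest eigenvalues separated from the rest. The rows of every full-rank solution become orthonormal, and their span converges to the minor subspace for all initial matrices outside a closed set of measure zero. The proof consists of a gradient identity, a linearization, and a convexity estimate, and it uses no invariant manifold theorem. The original theorem needs a correction: exceptional initial matrices exist, and the nonsingularity condition in the original proof excludes all of them if and only if the $m$ minor eigenvalues are equal.

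## 1. INTRODUCTION

Minor subspace analysis (MSA) is the task of estimating the span of the eigenvectors that belong to the $m$ smallest eigenvalues of an $(n\times n)$ covariance matrix $R$, where $1\le m<n$. An adaptive MSA method adjusts an $(m\times n)$ matrix $W$ so that its rows approach an orthonormal basis of this subspace. Douglas and Sun [1] obtained such a method, called M-PAST, by combining the projection approximation of Yang [2] with the self-stabilization technique of [3]. Their main theorem states that the solutions of the associated ODE converge to the minor subspace.

Many subspace flows have been studied through cost functions. Miao and Hua [4] used the criterion $\log\det(WRW^T)-\operatorname{tr}(WW^T)$ for principal subspaces. Yoshizawa, Helmke, and Starkov [5] showed that a change of metric turns a principal component flow into a gradient flow, and Manton, Helmke, and Mareels [6] constructed a gradient flow for minor components. A recent analysis that combines Lyapunov functions with saddle avoidance is [7].

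A cost function does not by itself prevent solutions from approaching saddle points. For a continuum of saddles, the usual treatment first shows that each solution has a single limit, by Łojasiewicz's inequality, and then applies the center-stable manifold theorem [8]–[10]. Muşat and Boumal [11] prove a non-autonomous avoidance theorem by the graph transform. The argument in [1] uses none of these tools, but it contains a false step, and we know of no correct earlier proof for this ODE.

In this paper, we prove convergence from almost every initial matrix when $R$ is positive definite and has a gap above its $m$ smallest eigenvalues. We observe that the ODE is exactly a gradient flow. Both Łojasiewicz's inequality and the center-stable manifold theorem are then replaced by one fact: near the saddles, an exponentially weighted squared distance between two nearby solutions is convex in time. We also determine for which $R$ the initial condition assumed in [1] is sufficient.

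Convexity of solution norms is a classical device, used for example by Agmon and Nirenberg [12]. The inequality that we draw from it is a cone condition of the kind familiar from invariant manifold theory [8]. The final passage from a local to a global null set follows [9]. All the steps that we need are proved below.

## 2. THE M-PAST FLOW

For a stationary input and a forgetting factor near one, the ODE derived in [1] is

$$\dot W=F(W)=W-G^2\Sigma^{-1}WR,\qquad G=WW^T,\quad \Sigma=WRW^T. \tag{1}$$

When $R$ is positive definite, $F$ is smooth on the open set $\mathcal D$ of matrices of rank $m$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R$, with orthonormal eigenvectors $e_1,\dots,e_n$. As in [1], set

$$E_2=[e_{n-m+1}\ \cdots\ e_n],\qquad \Lambda_2=\operatorname{diag}\{\lambda_{n-m+1},\dots,\lambda_n\},\qquad A_2=WE_2 .$$

We call $W$ *orthonormal* if $G=I$. Inner products and norms of matrices are the Frobenius ones.

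Theorem 1 of [1] asserts that $\operatorname{span}[W^T]\to\operatorname{span}[E_2]$ whenever $\lambda_{n-m}>\lambda_{n-m+1}$. It is printed without a condition on $W(0)$. In that form it is false, because any $m$ orthonormal eigenvectors form the rows of a stationary point.

The proof in [1] adds the assumption $\det A_2(0)\neq0$ and asserts that $A_2(t)$ then stays nonsingular. Section 5 shows that both this assertion and the resulting convergence claim can fail. The general statement must therefore allow a different exceptional set. Our results concern the ODE (1), as do the theorems of [1], and make no claim about the stochastic recursion.

## 3. THE M-PAST CRITERION

Let $R$ be positive definite. Two identities govern (1). The first comes from multiplying by $W^T$:

$$F(W)W^T=G-G^2. \tag{2}$$

Thus $\dot G=2(G-G^2)$, or $\frac{d}{dt}G^{-1}=-2(G^{-1}-I)$, and so

$$G^{-1}(t)=I+e^{-2t}\left(G^{-1}(0)-I\right). \tag{3}$$

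A corresponding formula is derived in [1] for solutions that already lie in the minor subspace. By (3), every solution starting in $\mathcal D$ stays in a compact subset of $\mathcal D$ and hence exists for all $t\ge0$. An orthonormal solution stays orthonormal.

For the second identity, define

$$\mathcal J(W)=\tfrac12\log\det\Sigma+\tfrac12\operatorname{tr}G^{-1}. \tag{4}$$

Its gradient is $\nabla\mathcal J=\Sigma^{-1}WR-G^{-2}W$. Therefore

$$F=-G^2\,\nabla\mathcal J,\qquad \frac{d}{dt}\mathcal J(W)=-\|G^{-1}F(W)\|^2. \tag{5}$$

If $F(W)=0$, then (2) gives $G=I$, and (1) gives $WR=\Sigma W$. Conversely, these two equations imply $F(W)=0$. The stationary points are therefore exactly the orthonormal matrices whose row spaces are invariant under $R$, and they form a compact set.

## 4. ANALYSIS

Two assumptions are in force for the rest of the paper:

1. $R$ is symmetric and positive definite; and
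2. $\lambda_{n-m}>\lambda_{n-m+1}$.

The second is the hypothesis of [1]. The first is implicit there, since $\Sigma$ must be invertible on the minor subspace.

Let $\mathcal M$ be the set of orthonormal matrices with row space $\operatorname{span}[E_2]$, and let $\mathcal S$ be the set of all other stationary points. Put

$$\mathcal J_0=\tfrac12\left(m+\log\det\Lambda_2\right),\qquad \mathcal J_1=\mathcal J_0+\tfrac12\log\frac{\lambda_{n-m}}{\lambda_{n-m+1}}>\mathcal J_0 .$$

Let $\mathcal C\subset\mathcal D$ be the set of initial matrices for which $\operatorname{span}[W^T(t)]\to\operatorname{span}[E_2]$. By (3), this convergence is equivalent to $\operatorname{dist}(W(t),\mathcal M)\to0$. All proofs are given in the Appendix.

**Theorem 1:** *Under Assumptions 1 and 2, the set $\mathcal C$ is open and its complement has Lebesgue measure zero. The orthonormal matrices outside $\mathcal C$ also have measure zero for the uniform distribution on orthonormal matrices. Every $W\in\mathcal D$ with $\mathcal J(W)<\mathcal J_1$ belongs to $\mathcal C$.*

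**Theorem 2:** *Under Assumptions 1 and 2, every solution of rank $m$ satisfies $WW^T\to I$, and every stationary point of rank $m$ is orthonormal. The set $\mathcal M$ is asymptotically stable, and every point of $\mathcal S$ is unstable.*

Theorem 1 is the corrected form of the main theorem of [1]. It allows repeated eigenvalues on both sides of the gap, and it covers the random orthonormal initializations used in the simulations of [1]. Theorem 2 contains the second theorem of [1].

## 5. EXCEPTIONAL INITIAL CONDITIONS

We now return to the condition $\det A_2(0)\ne0$. Theorems 1 and 2 do not depend on this section.

**Theorem 3:** *Let Assumptions 1 and 2 hold.*

*(a) If $\lambda_{n-m+1}=\lambda_n$, then a matrix $W(0)\in\mathcal D$ lies in $\mathcal C$ if and only if $\det A_2(0)\neq0$.*

*(b) If $\lambda_{n-m+1}>\lambda_n$, then some $W(0)\in\mathcal D$ with $\det A_2(0)\ne0$ lies outside $\mathcal C$. If also $\lambda_1>\lambda_{n-m}$, this $W(0)$ can be chosen orthonormal.*

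Part (a) includes the case $m=1$ and the case in which the minor subspace is the noise subspace of a signal in white noise. By part (b), part (a) covers every $R$ for which the claim argued in [1] is true.

As an example of the failure, take

$$R=\operatorname{diag}\{4,3,2,1\},\qquad W=\frac12\begin{bmatrix}\sqrt2&\sqrt2&0&0\\ 1&-1&1&1\end{bmatrix}.$$

This matrix is orthonormal, and $\det A_2=0$ while $\frac{d}{dt}\det A_2\ne0$. The solution through it therefore passes from a nonsingular $A_2$ to a singular one. The proof of part (b) shows that any such sign change forces some other solution, with $A_2(0)$ nonsingular, to miss the minor subspace.

## 6. CONCLUSIONS

The M-PAST ODE is a gradient flow of the criterion (4). For a positive-definite covariance matrix with a gap above its $m$ smallest eigenvalues, this identity and a convexity estimate prove convergence to the minor subspace from almost every initial matrix. The exceptional set is never empty. The test $\det A_2(0)\neq 0$ avoids it entirely if and only if the minor eigenvalues are equal.

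## 7. APPENDIX

We use the invariance principle in the following standard form [13, Sec. 4.2]. Suppose that a solution of a smooth ODE stays in a compact subset of the domain, and that a continuous function is nonincreasing along it. Then the solution approaches its set of limit points. This set is nonempty and invariant, and the function is constant on it.

**Proof of Theorem 1:**

*Step 1: Every solution approaches $\mathcal M$ or $\mathcal S$.* At a stationary point, let $a_1,\dots,a_m$ be the eigenvalues of $R$ on the row space, and let $b_1,\dots,b_{n-m}$ be those on its orthogonal complement. Then $\mathcal J=\frac12(m+\sum_i\log a_i)$. At a point of $\mathcal S$ there are indices $i,j$ with

$$a_i\ge\lambda_{n-m}>\lambda_{n-m+1}\ge b_j. \tag{6}$$

Hence $\mathcal J=\mathcal J_0$ on $\mathcal M$ and $\mathcal J\ge\mathcal J_1$ on $\mathcal S$. In particular, both sets are compact.

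By (5) and the invariance principle, the limit points of a solution are stationary and share one value of $\mathcal J$. So every solution approaches either $\mathcal M$ or $\mathcal S$. The first case occurs exactly when $\mathcal J(W(t))<\mathcal J_1$ for some $t\geq0$. Thus $\mathcal C$ is open and contains $\{\mathcal J<\mathcal J_1\}$. It remains to show that the solutions approaching $\mathcal S$ start in a null set.

*Step 2: Linearization.* Let $Z$ be stationary. After orthogonal changes of the row and column coordinates, we have $Z=[I\ \ 0]$ and $R=\operatorname{diag}\{\Lambda_a,\Lambda_b\}$, where $\Lambda_a=\operatorname{diag}\{a_i\}$ and $\Lambda_b=\operatorname{diag}\{b_j\}$. For $W=[I+X\ \ \ Y]$, to first order in $X$ and $Y$,

$$G^2=I+2X+2X^T,\qquad \Sigma^{-1}WR=[\,I-X^T\ \ \ \Lambda_a^{-1}Y\Lambda_b\,].$$

The derivative $L_Z=F'(Z)$ is therefore

$$L_Z[X\ \ Y]=[\,-X-X^T\ \ \ \ Y-\Lambda_a^{-1}Y\Lambda_b\,]. \tag{7}$$

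This operator is self-adjoint, and its eigenvalues lie in the finite set $\{0,-2\}\cup\{1-\lambda_l/\lambda_k:1\le k,l\le n\}$. Fix $c>0$ smaller than every positive member of this set. Then $(L_Z-c)^2$ is positive definite for every stationary $Z$.

*Step 3: Convexity.* For $\delta>0$, let $\mathcal T$ be the closed set of initial matrices whose solutions satisfy $\operatorname{dist}(W(t),\mathcal S)\le\delta$ for all $t\ge0$. We claim that, for a suitable $\delta$,

$$\langle W-\tilde W,\ F(W)-F(\tilde W)\rangle\le c\,\|W-\tilde W\|^2\qquad\text{for all } W,\tilde W\in\mathcal T. \tag{8}$$

Every solution satisfies

$$\frac{d^2}{dt^2}\left(e^{-ct}W\right)=e^{-ct}\,\Phi(W),\qquad \Phi(W)=F'(W)F(W)-2cF(W)+c^2W .$$

At $Z\in\mathcal S$ we have $F(Z)=0$, so $\Phi'(Z)=(L_Z-c)^2$ is positive definite. By compactness, there is $\epsilon>0$ such that every $W$ within $2\epsilon$ of $\mathcal S$ lies in $\mathcal D$ and satisfies $\langle H,\Phi'(W)H\rangle\ge0$ for all $H$. Choose $0<\delta\le\epsilon$ so that $\|F\|\le c\epsilon/2$ within distance $\delta$ of $\mathcal S$.

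Take two solutions $W(t),\tilde W(t)$ starting in $\mathcal T$, and set

$$D=W-\tilde W,\qquad \phi(t)=\tfrac12\|e^{-ct}D\|^2 .$$

Then $\dot\phi=e^{-2ct}\left(\langle D,\dot D\rangle-c\|D\|^2\right)$, so (8) says that $\dot\phi(0)\le0$.

At any time when $\dot\phi>0$, we have $c\|D\|^2<\langle D,\dot D\rangle\le c\epsilon\|D\|$, and hence $\|D\|<\epsilon$. The segment from $\tilde W$ to $W$ then lies within $2\epsilon$ of $\mathcal S$. Integrating $\Phi'$ along this segment gives

$$\ddot\phi=\Big\|\frac{d}{dt}\left(e^{-ct}D\right)\Big\|^2+e^{-2ct}\,\langle D,\ \Phi(W)-\Phi(\tilde W)\rangle\ \ge\ 0 .$$

So $\dot\phi$ is nondecreasing as long as it is positive. If $\dot\phi(0)>0$, then $\dot\phi\ge\dot\phi(0)$ forever, and $\phi\to\infty$. This is impossible because $D$ is bounded, which proves (8).

*Step 4: The exceptional set is null.* The following argument applies both to Lebesgue measure and to the uniform measure on orthonormal matrices. Each is invariant under right multiplication by orthogonal matrices.

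Fix $Z\in\mathcal S$, and choose $i,j$ as in (6). In the coordinates of Step 2, let $T_\theta$ be the $(n\times n)$ rotation by $\theta$ in the plane of coordinates $i$ and $m+j$. The matrix $H=\frac{d}{d\theta}ZT_\theta|_{\theta=0}$ has a single nonzero entry, in position $(i,m+j)$. By (7), $L_ZH=(1-b_j/a_i)H$.

As $W\to Z$ and $\theta\to0^+$, we have

$$WT_\theta-W=\theta\,(H+o(1)),\qquad F(WT_\theta)-F(W)=\theta\,(L_ZH+o(1)).$$

Since $1-b_j/a_i>c$, the pair $W,\ WT_\theta$ violates the inequality in (8) for all $W$ in some open ball $\mathcal B$ about $Z$ and all $\theta$ in some interval $(0,\theta_0)$. For such $W$ and $\theta$, the matrices $W$ and $WT_\theta$ cannot both lie in $\mathcal T$.

It follows that the sets $(\mathcal T\cap\mathcal B)\,T_\theta$, $0\le\theta<\theta_0$, are pairwise disjoint. There are infinitely many of them, they have equal measure, and they lie in one bounded set. Hence $\mathcal T\cap\mathcal B$ is null.

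Finitely many such balls cover $\mathcal S$. If $\mathcal U$ is their union, then $\mathcal T\cap\mathcal U$ is null. A solution that approaches $\mathcal S$ has $W(k)\in\mathcal T\cap\mathcal U$ for some integer $k\ge0$. The map $W(0)\mapsto W(k)$ is a diffeomorphism onto its image, both on $\mathcal D$ and on the manifold of orthonormal matrices, so preimages of null sets are null. Taking the union over $k$ shows that $\mathcal D\setminus\mathcal C$ is null. The matrices of rank below $m$ form a null set as well. □

**Proof of Theorem 2:**

The first two assertions follow from (3) and (2).

By Step 1, $\mathcal J$ decreases along each solution to a limit that is at least $\mathcal J_0$. Hence $\mathcal J\ge\mathcal J_0$ on $\mathcal D$. By (5), equality holds only at stationary points, and so only on $\mathcal M$. On the boundary of any compact neighborhood of $\mathcal M$ in $\mathcal D$, the minimum of $\mathcal J$ therefore exceeds $\mathcal J_0$. Solutions starting sufficiently near $\mathcal M$ cannot leave that neighborhood, and they approach $\mathcal M$ by Theorem 1.

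At a point of $\mathcal S$, (6) and (7) give a positive eigenvalue of the linearization, so the point is unstable. □

**Proof of Theorem 3:**

Put $K=G^2\Sigma^{-1}$. Multiplying (1) by $E_2$ gives

$$\dot A_2=A_2-KA_2\Lambda_2. \tag{9}$$

We have $|\det A_2|=1$ on $\mathcal M$. On $\mathcal S$ we have $\det A_2=0$, because by (6) the row space contains a nonzero vector orthogonal to $\operatorname{span}[E_2]$.

(a) Here $\Lambda_2=\lambda_nI$, so

$$\det A_2(t)=\det A_2(0)\,\exp\int_0^t\operatorname{tr}(I-\lambda_nK)\,d\tau .$$

Since $\Sigma\succeq\lambda_nG$, we have $\lambda_n\operatorname{tr}K=\lambda_n\operatorname{tr}(G\Sigma^{-1}G)\le\operatorname{tr}G$. The integrand is thus at least $\operatorname{tr}(I-G)$, which is absolutely integrable on $[0,\infty)$ by (3). So $\det A_2(t)$ is either identically zero or bounded away from zero. By Step 1, the solution approaches $\mathcal S$ in the first case and $\mathcal M$ in the second.

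(b) We first find a solution along which $\det A_2$ changes sign. Let the first two rows of $W$ be the transposes of

$$w_1=e_1,\qquad w_2=e_1+e_{n-m+1}+e_n. \tag{10}$$

When $\lambda_1>\lambda_{n-m}$, use instead

$$w_1=\frac{e_1+e_{n-m}}{\sqrt2},\qquad w_2=\frac{e_1-e_{n-m}+e_{n-m+1}+e_n}{2}. \tag{11}$$

Let the other rows be the remaining $m-2$ minor eigenvectors. Then $G$, $\Sigma$, and $K$ are block diagonal, with a leading $(2\times2)$ block.

In case (10), direct calculation gives $K_{12}=2/(\lambda_{n-m+1}+\lambda_n)\neq0$. In case (11), $G=I$ and $\Sigma_{12}=(\lambda_1-\lambda_{n-m})/(2\sqrt2)\ne0$, so again $K_{12}\ne0$.

In both cases the first row of $A_2$ vanishes. Its second row is $\beta\,[1\ 0\ \cdots\ 0\ 1]$, with $\beta=1$ or $\beta=\frac12$. By (9),

$$\det A_2=0,\qquad \Big|\frac{d}{dt}\det A_2\Big|=\beta^2\,|K_{12}|\,(\lambda_{n-m+1}-\lambda_n)>0 .$$

The solution through $W$ therefore meets both of the sets $\mathcal P_\pm=\{W:\pm\det A_2>0\}$.

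For $W(0)\in\mathcal C$, let $s=\lim_{t\to\infty}\det A_2(t)\in\{1,-1\}$. The function $s$ is constant along solutions. It is also locally constant on $\mathcal C$, by the stability of $\mathcal M$ and continuous dependence on initial conditions.

Each $\mathcal P_\pm$ is connected, being the product of $\mathbb R^{m\times(n-m)}$ with one component of the invertible $(m\times m)$ matrices. Each contains a point of $\mathcal M$, where $s=\det A_2$. If both sets were contained in $\mathcal C$, we would therefore have $s=1$ on $\mathcal P_+$ and $s=-1$ on $\mathcal P_-$. This contradicts the existence of a solution that meets both.

In case (11) the solution is orthonormal. The same argument then applies to the orthonormal matrices in $\mathcal P_\pm$. These form connected sets, since they are the images of $\mathcal P_\pm$ under $W\mapsto G^{-1/2}W$. □
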